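\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[2]{\|#1\|_{#2,*}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\Gap}{\operatorname{Gap}}
\allowdisplaybreaks

\title{Optimal Rates of Lagrangian Methods for Saddle-Point Problems\\ with a Nonlinear Coupling Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many primal-dual methods for saddle-point problems (SPPs) with a nonlinear coupling operator minimize a regularized Lagrangian in each iteration. This paper asks how fast such a method can be when the regularization is chosen in the best possible way. For a convex coupling with $m$ components and multipliers in the simplex, the optimal deterministic number of subproblems for accuracy $\epsilon$ is shown to be $\Theta(m\sqrt{\log(1/\epsilon)})$ for all sufficiently small $\epsilon$. The best worst-case error after a large number $t$ of subproblems is therefore $\exp(-\Theta(t^2/m^2))$. This superlinear rate is global and needs no strong convexity, Lipschitz Jacobian, or error bound. For $e^{-\sqrt m}\le\epsilon\le m^{-3}$, the optimal number is $\Theta(\sqrt m\log(1/\epsilon))$, and an explicit prediction-correction method attains it. Both upper bounds use quadratic regularizers built from Jacobians, and both lower bounds allow arbitrary regularizers.
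\end{abstract}

\noindent\textbf{Keywords:} Saddle-point problem, prediction-correction method, superlinear convergence, oracle complexity.

\section{INTRODUCTION}
Constrained control, resource sharing, and worst-case learning all lead to saddle-point problems (SPPs) in which multipliers weight several nonlinear functions. We study the problem
\begin{equation}\label{spp}
\min_{v\in\V}\max_{w\in\W}\ \Lag(v,w):=f(v)+\ip{w}{\Phi(v)}-g(w).
\end{equation}
Here $\V\subset\R^n$ and $\W\subset\R^m_+$ are nonempty, compact, and convex, $f$ and $g$ are convex and continuous, and the components $\phi_1,\dots,\phi_m$ of $\Phi$ are convex and continuously differentiable. The expensive step of many primal-dual methods is the subproblem
\begin{equation}\label{sub}
z\in\arg\min\{f(v)+\ip{w}{\Phi(v)}+R(v)\mid v\in\V\},
\end{equation}
usually with $R(v)=\frac r2\|v-v^k\|^2$ for a regularization factor $r$.

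In \cite{CP}, an ergodic $O(1/t)$ rate was proved for linear coupling, and in \cite{He} the admissible range of the factors was enlarged. In \cite{WG}, Wang and Gong treated nonlinear coupling by a prediction-correction method whose factors follow the norm of the current Jacobian $\nabla\Phi$. Their aim was to regularize as little as possible, and the rate they report is again $O(1/t)$. Their work suggests the question studied here: what is the best rate that any choice of regularization and correction can give?

The best bound we know for the whole class comes from cutting planes in the multiplier space, which need $O(m\log(1/\epsilon))$ Lagrangian minimizations \cite{NY,LSW}. This approach was developed for few constraints in \cite{Xu,FG}, and it is optimal when the dual function is a first-order black box \cite{NY}. Faster rates are known under additional assumptions. In \cite{NN,NS}, square-root iteration bounds were obtained under self-concordance of the problem data. In \cite{Rob,FS}, Lagrangian subproblems with linearized constraints were shown to converge quadratically near a regular solution. In \cite{Laude}, fast rates were derived for Bregman augmented Lagrangian methods with linear coupling under metric subregularity. In \cite{GK}, lower bounds were proved for price-directive decomposition at fixed relative accuracy.

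\begin{definition}
A \emph{Lagrangian method} is a deterministic procedure that knows $\V$, $\W$, and $g$, and accesses $f$ and $\Phi$ as follows. Using the previous answers, it chooses $w\in\R^m_+$ and a proper lower semicontinuous $R:\V\to\R\cup\{+\infty\}$. It receives an arbitrary solution $z$ of \eqref{sub}, together with $f(z)$, $\Phi(z)$, and $\nabla\Phi(z)$. It is \emph{quadratic} if every $R$ is a convex quadratic function.

Let $N(m,\epsilon)$ be the least number of subproblems with which a Lagrangian method can minimize $f+\max_i\phi_i$ to accuracy $\epsilon$, for every $n$, $\V$, $f$, and $\Phi$ with $|f+\phi_i|\le1$ on $\V$.
\end{definition}

The problem in this definition is \eqref{spp} with $g=0$ and with $\W$ the probability simplex $\Delta_m$. The model contains the method of \cite{WG}, dual cutting planes, and linearly constrained Lagrangian methods. It excludes the exact augmented Lagrangian, whose penalty contains the unknown $\Phi$. Throughout, $\epsilon\in(0,1)$ and $\ell=\log(1/\epsilon)$, and all implied constants are absolute.

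\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for $m\ge3$,
\[
N(m,\epsilon)=
\begin{cases}
\Theta(\sqrt m\,\ell), & 3\log m\le\ell\le\sqrt m,\\[2pt]
\Theta(m\sqrt{\ell}), & \ell\ge C(m\log m)^2.
\end{cases}
\]
Both upper bounds are attained by quadratic Lagrangian methods.
\end{theorem}

The theorem combines three contributions.
\begin{enumerate}
\item An explicit prediction-correction method reduces a bound on the duality gap by the factor $1-\Omega(1/\sqrt m)$ per subproblem, independently of $f$ and $\Phi$ (Theorem \ref{thmA}).
\item A second method needs only $O(m^2\log m+m\sqrt\ell)$ subproblems (Theorem \ref{thmB}). This is a bound on subproblems only, since the bookkeeping between them is exponential in $m$.
\item Matching lower bounds hold for infinitely differentiable couplings (Theorems \ref{thmC} and \ref{thmD}).
\end{enumerate}
Section \ref{sec2} collects the basic inequalities. Section \ref{sec3} presents and analyzes the two methods. The lower bounds are proved in Section \ref{sec4}, and Section \ref{sec5} states what remains open.

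\section{Preliminaries}\label{sec2}
We take $g=0$. General $g$ is treated in Remarks \ref{remA} and \ref{remB}. Put
\[
F(v)=\max_{w\in\W}\Lag(v,w),\qquad d(w)=\min_{v\in\V}\Lag(v,w),\qquad \Gap(v,w)=F(v)-d(w).
\]
Let $v^*$ minimize $F$. By the minimax theorem, $F(v^*)=d^*:=\max_\W d$. One subproblem with $R=0$ evaluates the concave function $d$. Inequalities and absolute values of vectors are componentwise. The linearization of $\Phi$ at $z$ and its error are
\[
\Phi_z(v)=\Phi(z)+\nabla\Phi(z)(v-z),\qquad e_z(v)=\Phi(v)-\Phi_z(v)\ge0 .
\]

Let $E$ be the linear space parallel to $\W$, and let $B$ be a $\nu$-self-concordant barrier on the relative interior $\ri\W$, with $\nu\ge1$. For $\xi\in E$ and $p\in\R^m$, define
\[
\|\xi\|_w^2=\xi^T\nabla^2B(w)\xi,\qquad
\dn pw=\max\{\ip p\xi\mid \xi\in E,\ \|\xi\|_w\le1\}.
\]
Then $\dn pw^2=p^TS_wp$, where $S_w$ is the inverse Hessian on $E$, extended by zero on $E^\perp$. In particular, $S_wp\in E$ and $\|S_wp\|_w=\dn pw$. We use three standard facts \cite[Sections 4.1 and 4.2]{Nes}.
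\begin{enumerate}
\item[(B1)] If $\rho=\|\xi\|_w<1$, then $w+\xi\in\ri\W$, $(1-\rho)\dn p{w+\xi}\le\dn pw$, and
\[
\dn{\nabla B(w+\xi)-\nabla B(w)-\nabla^2B(w)\xi}w\le\rho^2/(1-\rho).
\]
\item[(B2)] $\dn{\nabla B(w)}w\le\sqrt\nu$.
\item[(B3)] If $\dn{p-\nabla B(w)}w\le\delta<1$, then $\ip p{u-w}\le\nu+\delta(\delta+\sqrt\nu)/(1-\delta)$ for all $u\in\W$.
\end{enumerate}
For $\W=\Delta_m$ we use $B(w)=-\sum_i\log w_i$. Then $\nu=m$ and
\begin{equation}\label{simplexnorm}
\|\xi\|_w^2=\sum_i\xi_i^2/w_i^2,\qquad \dn pw^2=\min_{t\in\R}\sum_iw_i^2(p_i-t)^2 .
\end{equation}

\begin{lemma}\label{lem1}
For $w\in\ri\W$ and $v,z\in\V$,
\[
\dn{e_z(v)}w\le\ip w{e_z(v)},\qquad \dn{\Phi(v)}w\le F(v)-\Lag(v,w).
\]
\end{lemma}
\begin{proof}
If $\|\xi\|_w\le1$, then $w\pm\xi\in\W$ by (B1). Hence $\ip{w-\xi}{e_z(v)}\ge0$ and $\Lag(v,w+\xi)\le F(v)$. Maximizing over $\xi$ gives both claims.
\end{proof}

\begin{lemma}\label{lem2}
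If $R$ is convex and differentiable and $z$ solves \eqref{sub}, then
\[
\Lag(x,w)+\ip{\nabla R(z)}{x-z}\ge\Lag(z,w)+\ip w{e_z(x)},\qquad\forall\,x\in\V .
\]
\end{lemma}
\begin{proof}
This rearranges the optimality condition $f(x)-f(z)+\ip{\nabla\Phi(z)^Tw+\nabla R(z)}{x-z}\ge0$.
\end{proof}

The term $\ip w{e_z(x)}$ appears in \cite[Lemma 2]{WG}, where only its sign is used. By Lemmas \ref{lem1} and \ref{lem2}, every subproblem gains this term, and the term controls the whole linearization error. This is why no smoothness constant appears below.

\section{Primal-Dual Correction Methods}\label{sec3}
We begin with the explicit method. We then build a local prediction step of much higher accuracy and use it in the superlinear method.

\subsection{Path-Following Correction Method}
The scalar factor is replaced by the matrix $\frac2{\mu_k}\nabla\Phi(v^k)^TS_{w^k}\nabla\Phi(v^k)$. The parameter $\mu_k$ follows the short-step schedule of interior-point methods \cite{NN}, but the barrier involves only $\W$.

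\begin{algo}\label{alg1}
Let $w^0$ minimize $B$, let $v^0$ minimize $\Lag(\cdot,w^0)$, and put $\mu_0=22\dn{\Phi(v^0)}{w^0}$. If $\mu_0=0$, then $(v^0,w^0)$ is a saddle point. Otherwise, for $k=0,1,\dots$, set $p_k(v)=\Phi_{v^k}(v)/\mu_k-\nabla B(w^k)$ and perform two steps.

\emph{Prediction:}
\[
v^{k+1}\in\arg\min_{v\in\V}\{\Lag(v,w^k)+\mu_k\dn{p_k(v)}{w^k}^2\},\qquad
\tilde w^k=w^k+2S_{w^k}p_k(v^{k+1}).
\]

\emph{Correction:}
\[
w^{k+1}=w^k-\tfrac12(w^k-\tilde w^k),\qquad \mu_{k+1}=\mu_k\Big(1+\frac1{60\sqrt\nu}\Big)^{-1}.
\]
\end{algo}

\begin{theorem}\label{thmA}
The iterates of Algorithm \ref{alg1} satisfy $w^k\in\ri\W$ and
\[
\Gap(v^k,w^k)\le24\,\nu\Big(1+\frac1{60\sqrt\nu}\Big)^{-k}\Gap(v^0,w^0).
\]
In particular, $N(m,\epsilon)=O(\sqrt m\log(2m/\epsilon))$.
\end{theorem}
\begin{proof}
Write $\Phi_k=\Phi_{v^k}$ and $e_k=e_{v^k}$. We construct numbers $d_k$ such that $D_k(x):=\Lag(x,w^k)-d_k$ satisfies
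\begin{equation}\label{inv}
D_k(x)\ge\tfrac25\dn{e_k(x)}{w^k}\quad\forall\,x\in\V,\qquad
D_k(v^k)\le\frac{\mu_k}{128},\qquad
\dn{p_k(v^k)}{w^k}\le\frac1{22}.
\end{equation}
For $k=0$, take $d_0=d(w^0)$ and apply Lemmas \ref{lem1} and \ref{lem2}.

Assume \eqref{inv}. Put $\xi=w^{k+1}-w^k=S_{w^k}p_k(v^{k+1})$ and $\rho=\|\xi\|_{w^k}$. Comparing $v^{k+1}$ with $v^k$ in the prediction step gives
\begin{equation}\label{small}
D_k(v^{k+1})+\mu_k\rho^2\le\Big(\frac1{128}+\frac1{484}\Big)\mu_k\le\frac{\mu_k}{100}.
\end{equation}
Hence $\rho\le1/10$ and $w^{k+1}\in\ri\W$. Define
\[
d_{k+1}=\tfrac12d_k+\tfrac12\Lag(v^{k+1},w^k)+\ip\xi{\Phi_k(v^{k+1})}.
\]
Direct substitution yields
\begin{equation}\label{split}
\begin{aligned}
D_{k+1}(x)={}&\tfrac12\big[\Lag(x,w^k)-\Lag(v^{k+1},w^k)+2\ip\xi{\Phi_k(x)-\Phi_k(v^{k+1})}\big]\\
&+\big[\tfrac12D_k(x)+\ip\xi{e_k(x)}\big].
\end{aligned}
\end{equation}
The second bracket is nonnegative by \eqref{inv}. The gradient of the regularizer at $v^{k+1}$ is $2\nabla\Phi(v^k)^T\xi$. By Lemmas \ref{lem1} and \ref{lem2} and (B1), the first bracket is therefore at least $\frac9{10}\dn{e_{k+1}(x)}{w^{k+1}}$. This proves the first part of \eqref{inv} for $k+1$.

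At $x=v^{k+1}$ the first bracket vanishes, so
\[
D_{k+1}(v^{k+1})\le(\tfrac12+\tfrac52\rho)D_k(v^{k+1})\le\frac{3\mu_k}{400}\le\frac{\mu_{k+1}}{128}.
\]

For the third part, let $p=\Phi(v^{k+1})/\mu_k-\nabla B(w^{k+1})$. Then
\[
p=e_k(v^{k+1})/\mu_k+\big[p_k(v^{k+1})+\nabla B(w^k)-\nabla B(w^{k+1})\big],
\]
and $p_k(v^{k+1})$ agrees with $\nabla^2B(w^k)\xi$ as a linear form on $E$. By (B1), \eqref{inv}, and \eqref{small},
\[
\dn p{w^k}\le\tfrac52D_k(v^{k+1})/\mu_k+\tfrac{10}9\rho^2\le\tfrac1{40},
\qquad \dn p{w^{k+1}}\le\tfrac1{36}.
\]
With $t=1/(60\sqrt\nu)$ we have $p_{k+1}(v^{k+1})=(1+t)p+t\nabla B(w^{k+1})$. By (B2), its norm is at most $\frac{61}{60}\cdot\frac1{36}+\frac1{60}<\frac1{22}$. The induction is complete.

Since $D_k\ge0$, we have $d(w^k)\ge d_k$. Applying (B3) to $\Phi(v^k)/\mu_k$ gives
\[
\Gap(v^k,w^k)\le\max_{u\in\W}\ip{u-w^k}{\Phi(v^k)}+D_k(v^k)\le1.06\,\nu\mu_k .
\]
Finally, $\mu_0\le22\Gap(v^0,w^0)$ by Lemma \ref{lem1}.
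\end{proof}

\begin{remark}\label{remA}
For general $g$, add a constant so that $g\ge0$. Replace $\W$ by $\{(w,\tau)\mid w\in\W,\ g(w)\le\tau\le1+\max g\}$ and $\Phi$ by $(\Phi,-1)$. The new gap dominates the original one, and the new set has a barrier with $\nu\le m+1$ \cite{LY}. Thus the factor $1-\Omega(1/\sqrt m)$ holds for every problem \eqref{spp}.
\end{remark}

\subsection{Local Prediction Step}
In the rest of this section, $\W=\Delta_m$ with $m\ge2$, and
\[
\kappa=C_0\,m^8e^{\sqrt\ell/m},
\]
where $C_0$ is a sufficiently large absolute constant. The implied constants in Lemmas \ref{lem3} and \ref{lem4} do not depend on $C_0$. For $c\in\ri\Delta_m$, put
\[
U_c(v)=\Lag(v,c)+\kappa^{-3}\dn{\Phi(v)}c .
\]
This is an upper bound for $d$ on the ball $\|w-c\|_c\le\kappa^{-3}$. The next lemma matches such a bound to high accuracy with a constant number of subproblems.

\begin{lemma}\label{lem3}
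Given $c\in\ri\Delta_m$ and $G>0$, one can compute $v\in\V$ and $u\in\ri\Delta_m$ with $O(1)$ quadratically regularized subproblems such that, if $d^*\le d(c)+G$, then
\[
u\ge c/2,\qquad U_c(v)\le d(u)+\kappa^{-16}G .
\]
\end{lemma}
\begin{proof}
All norms are taken at $c$. Put $u_0=c$ and $\mu_j=2\kappa^{4-j/2}G$. For $j=0,1,\dots,30$, compute
\begin{gather*}
z\in\arg\min_\V\Lag(\cdot,u_j),\qquad
v\in\arg\min_\V\Big\{\Lag(\cdot,u_j)+\frac{\|\Phi_z(\cdot)\|_*^2}{2\mu_j}\Big\},\\
\xi=S_c\Phi_z(v)/\mu_j,\qquad\theta=\|\xi\|,\qquad u_{j+1}=u_j+\frac{\xi}{1+2\theta}.
\end{gather*}
Let $r_j=\|u_j-c\|+\kappa^{-3}$. Return $(v,u_{j+1})$ as soon as $\theta\ge4r_j$ or $j=30$. In every executed step, $r_j\le5^j\kappa^{-3}=O(\kappa^{-3})$. Hence $u_j\ge c/2$ and $\|u_{j+1}-c\|<1$, so the procedure is always well defined.

Fix $j$ and write $\mu=\mu_j$ and $D(x)=\Lag(x,u_j)-d(u_j)$. By Lemmas \ref{lem1} and \ref{lem2},
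\begin{equation}\label{err}
\|e_z(x)\|_*\le\ip c{e_z(x)}\le2\ip{u_j}{e_z(x)}\le2D(x).
\end{equation}
Using \eqref{err} and then Lemma \ref{lem2} for $v$, we get for all $x\in\V$
\[
(1+2\theta)[\Lag(x,u_{j+1})-d(u_j)]\ge D(x)+\ip\xi{\Phi_z(x)}\ge D(v)+\mu\theta^2 .
\]
Since also $\|\Phi_z(v)\|_*=\mu\theta$, it follows that
\begin{equation}\label{gain}
d(u_{j+1})-\Lag(v,u_j)\ge\frac{\mu\theta^2-2\theta D(v)}{1+2\theta},\qquad
\|\Phi(v)\|_*\le\mu\theta+2D(v).
\end{equation}

Now suppose $d^*\le d(c)+G$. We show by induction that in step $j$ some $x_j\in\V$ satisfies
\begin{equation}\label{witness}
D(x_j)+\|\Phi(x_j)\|_*^2/\mu\le\kappa^{-4}\mu .
\end{equation}
For $j=0$, take $x_0=v^*$. Then $D(x_0)\le G$, and $\|\Phi(x_0)\|_*\le G$ by Lemma \ref{lem1}, so \eqref{witness} holds. Given \eqref{witness}, the minimality of $v$ and \eqref{err} give
\[
D(v)+\frac{\mu\theta^2}2\le D(x_j)+\frac{(\|\Phi(x_j)\|_*+2D(x_j))^2}{2\mu}\le2\kappa^{-4}\mu .
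\]
Thus $\theta\le2\kappa^{-2}$ and $u_{j+1}\ge c/2$. There are two cases.

If $\theta\ge4r_j$, then $D(v)\le\mu\theta/\kappa$. By \eqref{gain}, $\|\Phi(v)\|_*\le2\mu\theta$ and
\[
d(u_{j+1})\ge\Lag(v,u_j)+\tfrac12\mu\theta^2\ge\Lag(v,u_j)+r_j\|\Phi(v)\|_*\ge U_c(v),
\]
so the returned pair is as claimed.

If $\theta<4r_j$, then $\theta=O(\kappa^{-3})$. By \eqref{gain}, $\|\Phi(v)\|_*=O(\kappa^{-3}\mu)$ and $\Lag(v,u_j)\le d(u_{j+1})+O(\kappa^{-7}\mu)$. Therefore
\[
\max\{\Lag(v,u_{j+1}),\,U_c(v)\}\le d(u_{j+1})+O(\kappa^{-6}\mu).
\]
With $x_{j+1}=v$, the left side of \eqref{witness} in step $j+1$ is $O(\kappa^{-5}\mu_{j+1})$, which continues the induction. For $j=30$, the last error term is $O(\kappa^{-17}G)\le\kappa^{-16}G$.
\end{proof}

The value $d(c)$ at a new center may be very poor, so Lemma \ref{lem3} alone would lose the accuracy already obtained. A second quadratic term, built at an earlier point $b$, prevents this loss.

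\begin{lemma}\label{lem4}
Let $b,c\in\ri\Delta_m$ with $c\le\kappa b$, let $h>0$, and put $\lambda=d(b)$. With $O(1)$ quadratically regularized subproblems, one obtains one of the following outcomes:
\begin{enumerate}
\item[(i)] the correct conclusion that $d^*>\lambda+h$;
\item[(ii)] a point $v$ with $U_c(v)<\lambda$;
\item[(iii)] points $v\in\V$ and $u\in\Delta_m$, and the value $d(u)$, such that
\[
u\ge c/4,\qquad d(u)\le\lambda+h,\qquad\lambda\le U_c(v)\le d(u)+\kappa^{-6}h .
\]
\end{enumerate}
In (ii) and (iii), $v$ is the solution of one of the subproblems.
\end{lemma}
\begin{proof}
Let $z$ minimize $\Lag(\cdot,b)$. Lemma \ref{lem2} gives $f+\ip b{\Phi_z}\ge\lambda$ on $\V$. Since $\Phi\ge\Phi_z$,
\begin{equation}\label{minor}
\Lag(x,w)\ge\lambda+\ip{w-b}{\Phi_z(x)},\qquad\forall\,x\in\V,\ w\in\Delta_m .
\end{equation}
Put $\sigma=\kappa^6h$ and $q=\dn{\Phi_z}b^2/(2\sigma)$. Let $d_q$ be the dual function with $f+q$ in place of $f$. Apply Lemma \ref{lem3} to this modified problem with $G=\kappa^9h$, and call the result $(v,u')$. Then compute
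\[
z'\in\arg\min_\V\{\Lag(\cdot,u')+q\},\quad \xi=S_b\Phi_z(z')/\sigma,\quad\theta=\|\xi\|_b,\quad
u=\frac{u'+\theta b+\xi}{1+\theta}.
\]
As $\theta b+\xi\ge0$, we have $u\in\Delta_m$ and $u\ge u'/(1+\theta)$. Evaluate $d(u)$, and report (i) if neither (ii) nor (iii) holds. It remains to show that $d^*\le\lambda+h$ implies (ii) or (iii).

Under this assumption, \eqref{minor} at $x=v^*$ gives $\dn{\Phi_z(v^*)}b\le h$. Hence $\max d_q\le d^*+q(v^*)\le\lambda+2h$. At $w=c$, it gives
\[
d_q(c)\ge\lambda-\tfrac12\sigma\|c-b\|_b^2\ge\lambda-\tfrac12m\kappa^8h .
\]
So the hypothesis of Lemma \ref{lem3} holds. Since $q\ge0$, we obtain $u'\ge c/2$ and $U_c(v)\le d_q(u')+\kappa^{-7}h$.

Lemma \ref{lem2} for $z'$ gives $\Lag(x,u')+\ip\xi{\Phi_z(x)}\ge d_q(u')+\sigma\theta^2/2$. If $\theta>0$, add $\theta$ times \eqref{minor} at $w=b+\xi/\theta$. In either case, minimizing over $x$ yields
\[
(1+\theta)d(u)\ge d_q(u')+\theta\lambda+\sigma\theta^2/2 .
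\]
Together with $d(u)\le\lambda+h$, this shows
\[
U_c(v)\le d(u)+\theta h-\sigma\theta^2/2+\kappa^{-7}h .
\]
If $\theta>1$, the right side is below $\lambda$, and (ii) holds. If $\theta\le1$, then $u\ge c/4$. Since $\theta h-\sigma\theta^2/2\le\kappa^{-6}h/2$, one of (ii) and (iii) holds.
\end{proof}

\subsection{Superlinear Correction Method}
The center $c$ is chosen from a weighted set of candidate multipliers. Cutting at centerpoints of a measure is a known technique \cite{BO}. Here the centerpoint must also dominate many candidates componentwise.

\begin{lemma}\label{lem5}
For every finitely supported probability measure on $\ri\Delta_m$, there is a point $c$ in the convex hull of its support with two properties. Every open half-space containing $c$ has mass at least $1/(2m)$, and the set $\{w\mid w\le mc\}$ has mass at least $1/2$.
\end{lemma}
The proof is given in Appendix \ref{app}.

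Assume $|f+\phi_i|\le1$. Split $[\epsilon/(4m),1]$ into at most $1+2\kappa^4\log(4m/\epsilon)$ intervals whose endpoints have ratio at most $1+\kappa^{-4}$. From every product of $m$ such intervals that meets $\Delta_m$, pick one point of $\Delta_m$. These points are the initial \emph{candidates}. Their number is $\exp(O(m\log\kappa))$, because $\ell\le(m\log\kappa)^2$. Every $w^\circ\in\Delta_m$ with $w^\circ\ge\frac{\epsilon}{4m}\one$ is represented by a candidate $w$ with
\begin{equation}\label{rep}
|w^\circ-w|\le\kappa^{-4}w .
\end{equation}

The method maintains a base point $b$, a scale $y$, and a label $Y(w)\ge y$ for each remaining candidate. The label is meant to bound the dual gap at $b$ in case $w$ represents a solution. Define
\[
M(w)=\max_i\frac{w_i}{b_i}\ge1,\qquad Z(w)=\frac{Y(w)^{20}M(w)}y,\qquad\beta=\frac1{100\,m\log\kappa}.
\]
The \emph{weight} of $w$ is $Z(w)^\beta$, and $\Psi$ is the total weight of the remaining candidates. To \emph{cut with $(v,\tau)$} means to delete all candidates in the open half-space
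\begin{equation}\label{cut}
\{w\mid\ip w{p+\kappa^{-4}|p|}<0\},\qquad p=\Phi(v)+(f(v)-\tau)\one .
\end{equation}

\begin{algo}\label{alg2}
Start with $b=\one/m$, $y=2$, and all labels equal to $2$. Evaluate $\lambda=d(b)$ now and whenever $b$ changes. While $\Psi\ge(\epsilon/2)^{19\beta}$, perform the following round.

\emph{Prediction.} If the candidates with $M(w)>\kappa$ carry at least half of the weight, call the round \emph{far}, select them, and put $\pi(w)=b+\frac{\kappa}{2M(w)}(w-b)$. Otherwise call it \emph{near}, select the other candidates, and put $\pi(w)=w$. Apply Lemma \ref{lem5} to the points $\pi(w)$, with the normalized weights of the selected candidates. The resulting $c$ satisfies $c\le\kappa b$. Call a selected $w$ \emph{covered} if $\pi(w)\le mc$. Apply Lemma \ref{lem4} with $h=2\kappa y$.

\emph{Correction.}
\begin{enumerate}
\item[(a)] In outcome (i), delete the candidates with $Y(w)<\kappa y$, and then multiply $y$ by $\kappa$.
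\item[(b)] In outcome (ii), cut with $(v,\lambda)$.
\item[(c)] In outcome (iii) of a far round, replace $b$ by $(b+u)/2$ and double all labels.
\item[(d)] In outcome (iii) of a near round with $\dn{\Phi(v)}c>4\kappa^{-2}y$, cut with $(v,d(u))$.
\item[(e)] In outcome (iii) of any other near round, replace $b$ by $u+(b-u)/(4\kappa^2)$ and divide $y$ by $\kappa$. Set the labels of the covered candidates to the new $y$, and double the other labels.
\end{enumerate}

\emph{Output.} Let $z^1,z^2,\dots$ be the solutions of all subproblems. Choose convex weights $\alpha_j$ that minimize $\max_i\sum_j\alpha_j(f+\phi_i)(z^j)$. Return $\bar v=\sum_j\alpha_jz^j$ and the point $\bar w$ with the largest evaluated value of $d$.
\end{algo}

All five cases preserve $Y(w)\ge y$. A superscript $+$ will denote a value after the round.

\begin{lemma}\label{lem6}
Every round satisfies $\Psi^+\le\big(1-\frac1{1000m}\big)\Psi$.
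\end{lemma}
\begin{proof}
Put $\gamma=1/(100m)$, so that $\kappa^\beta=e^\gamma$. In case (a), every remaining weight is multiplied by $e^{-\gamma}$.

In cases (b) and (d), the vector $p$ in \eqref{cut} satisfies
\[
a:=-\ip cp=\tau-\Lag(v,c)>\tfrac12\kappa^{-3}\dn pc .
\]
In (d), this follows from $\kappa^{-6}h<\frac12\kappa^{-3}\dn{\Phi(v)}c$. For every $t\in\R$ we have $|t|\le a+\ip c{|p-t\one|}$, so \eqref{simplexnorm} gives
\[
\ip c{|p|}\le a+2\min_t\ip c{|p-t\one|}\le a+2\sqrt m\,\dn pc<\kappa^4a .
\]
Thus $c$ lies in the half-space \eqref{cut}. By Lemma \ref{lem5}, the selected candidates with $\pi(w)$ in this half-space have weight at least $\Psi/(4m)$. In a near round they are clearly deleted. In a far round, $\ip bp=\Lag(v,b)-\lambda\ge0$, so $b$ lies outside the half-space. Since $\pi(w)$ is between $b$ and $w$, they are again deleted.

In cases (c) and (e), the covered candidates carry at least a quarter of the weight. In (c), $Z^+\le2^{21}Z\le\kappa^{1/8}Z$ for all candidates. A covered candidate satisfies
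\[
\frac{\kappa}{2M(w)}\,w\le\pi(w)\le mc\le8mb^+,
\]
and hence $Z^+\le2^{24}m\kappa^{-1}Z\le\kappa^{-7/8}Z$. Therefore
\[
\Psi^+/\Psi\le\tfrac34e^{\gamma/8}+\tfrac14e^{-7\gamma/8}\le1-\gamma/8+\gamma^2\le1-\gamma/10 .
\]
In (e), $M^+\le4\kappa^2M$. So $Z^+\le\kappa^4Z$ for all candidates, and $Z^+\le\kappa^{-16}Z$ for the covered ones. Therefore
\[
\Psi^+/\Psi\le\tfrac34e^{4\gamma}+\tfrac14e^{-16\gamma}\le1-\gamma+44\gamma^2\le1-\gamma/10 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thmB}
Algorithm \ref{alg2} stops after $O(m^2\log m+m\sqrt\ell)$ quadratically regularized subproblems, and $\Gap(\bar v,\bar w)\le\epsilon$.
\end{theorem}
\begin{proof}
Initially $\log\Psi=O(m\log\kappa)$. By Lemma \ref{lem6}, the number of rounds is
\[
O\big(m^2\log\kappa+m\beta\log(2/\epsilon)\big)=O\big(m^2\log\kappa+\ell/\log\kappa\big)=O(m^2\log m+m\sqrt\ell).
\]
Each round uses $O(1)$ subproblems.

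After termination, let $\hat d(w)=\min_j\Lag(z^j,w)$, and let $\hat w$ maximize $\hat d$ over $\Delta_m$. By convexity and the minimax theorem, $d^*\le F(\bar v)\le\hat d(\hat w)$. It therefore suffices to rule out
\begin{equation}\label{contra}
\hat d(\hat w)>d(\bar w)+\epsilon .
\end{equation}
Assume \eqref{contra}, and put $w^\circ=(1-\frac\epsilon4)\hat w+\frac\epsilon{4m}\one$. Since $\hat d$ is concave and $|\hat d|\le1$,
\[
\hat d(w^\circ)\ge\hat d(\hat w)-\epsilon/2>d(\bar w)+\epsilon/2 .
\]
Let $w$ represent $w^\circ$ as in \eqref{rep}. We claim that $w$ is never deleted and that, throughout the run,
\begin{equation}\label{label}
Y(w)\ge\hat d(w^\circ)-d(b).
\end{equation}
This holds at the start. We check the five cases.

In case (a), \eqref{contra} and $\lambda\le d(\bar w)$ give
\[
Y(w)\ge\hat d(\hat w)-\lambda-\epsilon/2\ge\tfrac12(\hat d(\hat w)-\lambda)\ge\tfrac12(d^*-\lambda)>\kappa y,
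\]
so $w$ survives. In cases (b) and (d), $\tau\le d(\bar w)$, and \eqref{rep} gives
\[
\ip w{p+\kappa^{-4}|p|}\ge\ip{w^\circ}p=\Lag(v,w^\circ)-\tau\ge\hat d(w^\circ)-\tau>0 ,
\]
so $w$ survives again. In cases (c) and (e), concavity gives $d(b^+)\ge\min\{\lambda,d(u)\}\ge\lambda-y$. Since $Y(w)\ge y$, doubling the label preserves \eqref{label}.

It remains to treat a covered $w$ in case (e). Then $w^\circ\le2mc$, so $\|w^\circ-c\|_c\le2m^{3/2}$ and
\[
\hat d(w^\circ)\le\Lag(v,c)+2m^{3/2}\dn{\Phi(v)}c\le d(u)+2\kappa^{-5}y+8m^{3/2}\kappa^{-2}y\le d(u)+\frac y{2\kappa}.
\]
By concavity, $d(b^+)\ge d(u)-h/(4\kappa^2)=d(u)-y/(2\kappa)$. Hence \eqref{label} holds with the new label $y/\kappa$, and the claim is proved.

At termination, \eqref{label} gives $Y(w)>\epsilon/2$, so $Z(w)\ge Y(w)^{19}>(\epsilon/2)^{19}$. This contradicts the stopping rule.
\end{proof}

\begin{remark}\label{remB}
The primal guarantee extends to every problem \eqref{spp} if convex regularizers are allowed. Let $P(s)=\max_{w\in\W}\{\ip ws-g(w)\}$ and $\Lambda=\max_\W\|w\|_1$, and let $s$ range over a known box containing $\Phi(\V)$. Then
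\[
f(v)+P(\Phi(v))=\min_s\big\{f(v)+P(s)+\Lambda\max\{0,\phi_1(v)-s_1,\dots,\phi_m(v)-s_m\}\big\}.
\]
This is a simplex problem in $(v,s)$ with $m+1$ components, which we normalize by a known bound on its values. After minimization over $s$, each of its subproblems has the form \eqref{sub} with a known convex $R$.
\end{remark}

\section{Lower Bounds}\label{sec4}
The hard instances are chains along hidden orthogonal directions, a device that goes back to \cite{NY} and was used for proximal oracles in \cite{WS}. In our model, one subproblem involves all components at once. Each link of the chain must therefore be made unprofitable under the multipliers that the method has just chosen.

\subsection{Reduction to a Game}
Consider the following game of $T$ rounds, with parameters $H\ge1$ and $\varrho>0$. An adversary starts with $s_1\in(0,1]^m$. In round $t$, it receives $w_t\in\R^m_+$ and chooses $a_t\in[0,H]^m$ and $s_{t+1}\le s_t$ such that
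\begin{equation}\label{g1}
\ip{w_t}{a_t}\le\ip{w_t}{s_t-s_{t+1}} .
\end{equation}
It wins if $s_{T+1}\ge\varrho\one$ and some nonzero $w^*\ge0$ satisfies
\begin{equation}\label{g2}
\ip{w^*}{a_t}\ge\ip{w^*}{s_t},\qquad t=1,\dots,T .
\end{equation}

\begin{lemma}\label{lem7}
If the adversary has a winning strategy and $\epsilon<\varrho/(6HT^{3/2})$, then $N(m,\epsilon)\ge T$. The hard instances have $f=0$, and their components are $C^\infty$ and $1$-Lipschitz on the unit ball of $\R^{2T}$.
\end{lemma}
\begin{proof}
Let $\V$ be this ball, and fix a method with $T-1$ subproblems $(w_t,R_t)$. Treat its output as a $T$-th subproblem whose regularizer is the indicator function of the output point. Scaling $\Phi$ by a fixed factor only rescales the multipliers, so we normalize at the end.

Fix a small $\zeta\in(0,1)$, and put $\delta_T=\zeta$ and $\delta_t=\zeta\delta_{t+1}/7$. By mollifying $(x-2\delta_t)_+$, choose a convex, $1$-Lipschitz, $C^\infty$ function $\psi_t$ with
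\[
(x-2\delta_t)_+\le\psi_t(x)\le(x-\delta_t)_+ .
\]
We will choose orthonormal vectors $u_1,\dots,u_T$. Put $x_0=1$, $x_t=x_t(v)=\sqrt T\ip{u_t}v$, $b_t=s_t-s_{t+1}$, and
\[
\Phi^t(v)=-s_1+\sum_{j=1}^t\big[(1-\zeta)\psi_j(x_{j-1}-x_j)\,a_j+\psi_j(x_j)\,b_j\big].
\]
The instance is $\Phi=\Phi^T$.

\emph{The answers.} On receiving $(w_t,R_t)$, obtain $a_t$ and $s_{t+1}$ from the strategy. Put $A_1=(1-\zeta)\ip{w_t}{a_t}$ and $A_2=\ip{w_t}{b_t}$. By \eqref{g1}, $A_2-A_1\ge\zeta A_2$. Let $\hat z$ minimize
\[
Q_0=\ip{w_t}{\Phi^{t-1}}+A_1(x_{t-1})_++R_t .
\]
Choose $u_t$ orthogonal to $u_1,\dots,u_{t-1}$, to the previous answers $z^1,\dots,z^{t-1}$, and to $\hat z$. The function $Q=\ip{w_t}{\Phi^t}+R_t$ then satisfies
\[
Q(\hat z)\le Q_0(\hat z),\qquad Q\ge Q_0-4A_1\delta_t+(A_2-A_1)(x_t-2\delta_t)_+ .
\]
Answer with a minimizer $z^t$ of $Q$, taking $z^t=\hat z$ if $A_2=0$. The two inequalities give $x_t(z^t)\le6\delta_t/\zeta$, which is less than $\delta_{t+1}$ for $t<T$. Also $x_j(z^t)=0$ for $j>t$. Thus $\Phi-\Phi^t$ is nonnegative and vanishes near $z^t$. It follows that $z^t$, $\Phi^t(z^t)$, and $\nabla\Phi^t(z^t)$ form a valid answer for $\Phi$.

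\emph{The error.} At $v=T^{-1/2}\sum_tu_t$, all $x_t$ equal $1$, so $\Phi(v)\le-s_{T+1}\le-\varrho\one$. At the output $z^T$ we have $x_T=0$. For $\theta\in(0,1)$, let $t(\theta)$ be the first index with $x_t(z^T)\le\theta$. Integrating over $\theta$ shows that, at $z^T$,
\[
-s_1+\sum_{t=1}^T\big[(x_{t-1}-x_t)_+a_t+(x_t)_+b_t\big]
\ge\int_0^1\Big(a_{t(\theta)}-s_1+\sum_{j<t(\theta)}b_j\Big)d\theta
=\int_0^1(a_{t(\theta)}-s_{t(\theta)})\,d\theta .
\]
By \eqref{g2}, some component of the left side is nonnegative. The left side differs from $\Phi(z^T)$ by $O(\zeta HT^{3/2})$ in each component. For small $\zeta$, the error of $z^T$ is therefore at least $\varrho/2$. Finally, the absolute values and Lipschitz constants of the components are at most $3HT^{3/2}$, and we divide $\Phi$ by this number.
\end{proof}

\subsection{Moderate Accuracy}
\begin{theorem}\label{thmC}
If $m\ge16$ and $\ell\ge3\log m$, then $N(m,\epsilon)\ge\lfloor\min\{m/2,\ \sqrt m\,\ell/200\}\rfloor$.
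\end{theorem}
\begin{proof}
Let $T$ be the stated integer, which we may assume positive, and put $\gamma=1-2/\sqrt m$. In round $t$, the adversary \emph{uses} the coordinate $i_t$ that has the smallest entry of $w_t$ among the unused ones. With $\mathbf e_i$ the coordinate vectors, it plays
\[
a_t=\sqrt m\,\gamma^t\mathbf e_{i_t},\qquad
s_{t,i}=\begin{cases}\gamma^{3t-2j},&i=i_j\text{ for some }j<t,\\ \gamma^t,&\text{otherwise.}\end{cases}
\]
At least $m/2$ coordinates are unused before round $t$, and on each of them $s_t-s_{t+1}$ is at least $\gamma^t(1-\gamma)$. Hence
\[
\ip{w_t}{s_t-s_{t+1}}\ge\tfrac m2\,w_{t,i_t}\gamma^t(1-\gamma)=\ip{w_t}{a_t},
\]
which is \eqref{g1}. Take $w^*=\sum_{j=1}^T\gamma^j\mathbf e_{i_j}$. Then
\[
\ip{w^*}{s_t}=\sum_{j=1}^T\gamma^{2t+|t-j|}\le\frac{2\gamma^{2t}}{1-\gamma}=\ip{w^*}{a_t},
\]
which is \eqref{g2}. So the adversary wins with $H=\sqrt m$ and $\varrho=\gamma^{4T}\ge e^{-16T/\sqrt m}$. Since $\ell-\log(6m^2)\ge\ell/12>16T/\sqrt m$, Lemma \ref{lem7} applies.
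\end{proof}

\subsection{High Accuracy}
Here the adversary makes the method search for the ratios of many pairs of multipliers. It then declares all but one of these pairs negligible, and it reuses them at a smaller scale.

\begin{theorem}\label{thmD}
There is an absolute constant $C$ such that $N(m,\epsilon)=\Omega(m\sqrt\ell)$ whenever $m\ge3$ and $\ell\ge C(m\log m)^2$.
\end{theorem}
\begin{proof}
Form $p=\lfloor(m-1)/2\rfloor$ disjoint pairs among the coordinates $2,\dots,m$, and put $q=\lceil p/2\rceil$. For an integer $k\ge\log m$, put $\eta=3^{-k}/(24m^2)$. The game consists of $q$ stages of $qk$ rounds, so $T=q^2k$.

\emph{The stages.} All pairs are initially \emph{free}. At the start of a stage, each free pair receives the interval $I=[0,1]$. In each round, at most one interval is replaced by one of its thirds. A free pair is \emph{active} while $|I|\ge3^{-k}$. At the end of the stage, one active pair is \emph{fixed} and ceases to be free. Such a pair exists, because at least $p-q+1\ge q$ pairs are free and each needs $k+1$ rounds to become inactive.

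In round $t$ of stage $j$, let $j_1=0$. For $i>1$, let $j_i$ be the stage in which $i$ was fixed, or $j_i=j$ if it has not been fixed. Put $s_{t,i}=\eta^{2t-j_i}$ and $s_{T+1}=\eta s_T$. Then $s_1\le\one$ and $s_{t+1}\le\eta s_t$ for all $t$.

\emph{The moves.} We may assume $w_t\neq0$, since \eqref{g1} is trivial otherwise. Let $x\in\Delta_m$ be proportional to $(w_{t,i}s_{t,i})_i$. The adversary chooses a linear form $\chi$, with coefficients $\chi_i\in[-1,m-1]$, by the first rule that applies.
\begin{enumerate}
\item If $x_1\le1/(2m)$, take $\chi(x)=mx_1-\sum_ix_i$.
\item If the active pairs have total mass at most $1/(4m)$, take $\chi(x)$ to be this mass minus $x_1$.
\item Otherwise some active pair $(i,i')$ has mass $X=x_i+x_{i'}\ge1/(2m^2)$. If $x_i/X$ is at most the midpoint of its interval $I$, replace $I$ by its right third, whose left endpoint we call $\alpha$, and take
\[
\chi(x)=x_i-\alpha(x_i+x_{i'})+\eta x_1 .
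\]
If not, replace $I$ by its left third, whose right endpoint we call $\alpha$, and take
\[
\chi(x)=\alpha(x_i+x_{i'})-x_i+\eta x_1 .
\]
\end{enumerate}
In all cases $\chi(x)\le-\eta$. In the third case, this follows from $\chi(x)\le-3^{-k}X/6+\eta$. Play $a_{t,i}=(1+\chi_i)s_{t,i}\in[0,m]$. Then
\[
\ip{w_t}{a_t}=(1+\chi(x))\ip{w_t}{s_t}\le(1-\eta)\ip{w_t}{s_t}\le\ip{w_t}{s_t-s_{t+1}},
\]
which is \eqref{g1}.

\emph{The multiplier.} Put $w^*_1=1$. On the pair fixed in stage $j$, put $(w_i^*,w_{i'}^*)=\eta^j(\alpha_j,1-\alpha_j)$, where $\alpha_j$ lies in the final interval of that pair. All other entries are zero. Condition \eqref{g2} for a given round says that $\chi(x^*)\ge0$, where $x_i^*=w_i^*\eta^{-j_i}$.

We have $x_1^*=1$. A pair has $x^*$-mass $1$ if it is fixed in the current stage or earlier, and mass at most $\eta$ otherwise. The form in rule 1 is nonnegative at $x^*$ because $\sum_ix_i^*\le1+q\le m$. The form in rule 2 is nonnegative because the pair fixed in the current stage is active throughout that stage. For this pair, the form in rule 3 is nonnegative by the choice of $\alpha_j$. For any other free pair, the term $\eta x_1^*$ dominates the remaining terms. Thus \eqref{g2} holds.

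The adversary wins with $H=m$ and $\varrho=\eta^{2T+1}$. Since $k\ge\log m$, we have $\log(6HT^{3/2}/\varrho)\le C_1q^2k^2$ for an absolute constant $C_1$. Take the largest $k$ with $C_1q^2k^2<\ell$. It satisfies $k\ge\log m$ when $C$ is large enough, and Lemma \ref{lem7} gives $N(m,\epsilon)\ge q^2k=\Omega(m\sqrt\ell)$.
\end{proof}

Theorems \ref{thmA} and \ref{thmC} give the first line of Theorem \ref{main}, and Theorems \ref{thmB} and \ref{thmD} give the second.

\section{Conclusion}\label{sec5}
With regularization matrices built from the Jacobian, Lagrangian subproblems solve convex SPPs at rates that involve no condition number. The optimal number of subproblems is of order $\sqrt m\log(1/\epsilon)$ at moderate accuracy and $m\sqrt{\log(1/\epsilon)}$ at high accuracy. The bounds do not match in the intermediate range $\sqrt m\ll\log(1/\epsilon)\ll(m\log m)^2$. The analysis assumes exact subproblem solutions, and the lower bounds cover deterministic methods only. It also remains open whether the superlinear rate can be reached with polynomial work between subproblems.

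\appendix
\section{Proof of Lemma \ref{lem5}}\label{app}
Let $K$ be the intersection of the convex hulls of all subsets of the support that have mass greater than $1-1/(2m)$. Let $A$ be any subset of the support with mass at least $1/2$. Any $m$ of the former subsets have a common point in $A$, because their complements and the complement of $A$ have total mass less than $1$. Helly's theorem in dimension $m-1$ shows that $K$ meets the convex hull of $A$. In particular, $K$ is a nonempty compact convex subset of $\ri\Delta_m$.

Let $c$ maximize $\sum_i\log c_i$ over $K$. Suppose that an open half-space containing $c$ has mass less than $1/(2m)$. Then $c$ lies in the convex hull of the support points outside that half-space, which is impossible. Next, the optimality of $c$ gives $\sum_ix_i/c_i\le m$ for all $x\in K$. So $K$ misses the convex hull of the support points with $\sum_iw_i/c_i>m$, and these points have mass less than $1/2$. All other support points satisfy $w\le mc$. \qed

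\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282.
\end{thebibliography}

\end{document}
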